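\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rho}{\mathrm{P}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ngt}{neg}

\title{The Optimal Number of Additive Modifications\\ in Gaussian Elimination without Pivoting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pivoting in LU factorization can be replaced by adding rank-one terms to the matrix, as is done in static pivoting and in block elimination with additive modifications (BEAM). We determine how many such terms are needed. For every real nonsingular $A$ and every blocking, the infimum of the spectral-norm growth over all modifications of rank at most $r$ is exactly $\max_k\sigma_{r+1}(A^{(k)})/\|A\|_2$, where the $A^{(k)}$ are the Schur complements of $A$.

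We then give a randomized, one-pass, pointwise elimination that interchanges no rows or columns. With probability at least $1-\delta$, it makes no more modifications than are needed, in hindsight, to reach a prescribed Frobenius-norm growth $\rho\ge1$, and its own growth is at most $\rho$ times a polynomial in $n$ and $1/\delta$. This holds in exact arithmetic, and in floating-point arithmetic with $2\log_2(\rho\kappa_2(A))+O(\log(n/\delta))$ bits. The solve needs neither the Woodbury formula nor iterative refinement, and at that precision its backward error bound is linear in the growth. Finally, we give orthogonal matrices on which optimal growth forces exponential ill-conditioning, and others on which every block-diagonal modification is far from optimal.
\end{abstract}

\noindent\textbf{Key words.} LU factorization, growth factor, additive modifications, static pivoting, Schur complement, numerical stability

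\noindent\textbf{MSC codes.} 15A18, 15A23, 65F05, 65G50

\section{Introduction}

Row interchanges make LU factorization reliable, but they move data and are expensive on parallel machines. An alternative, going back at least to Stewart~\cite{Stewart}, is to add a rank-one term to the matrix when a bad pivot appears and to correct for it during the solve. Static pivoting~\cite{LiDemmel} and block elimination with additive modifications (BEAM)~\cite{BEAM} are methods of this kind. Such a method is useful if it controls element growth with few modifications.

Lindquist, Luszczek, and Dongarra~\cite{LLD} recently asked how the modifications in BEAM affect the growth factor and the smallest singular value, and when they can be avoided. Their bounds for general matrices are exponential in the dimension, and they showed that exponential growth does occur. This leaves open whether the fault lies with one rule for choosing modifications or with the approach itself. We therefore ask what the best $r$ modifications can achieve on a given matrix, and whether an elimination can find nearly as good ones as it runs.

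Section~\ref{sec:opt} answers the first question exactly, with an Eckart--Young theorem for element growth. For any real nonsingular $A$ and any blocking,
\begin{equation}\label{eq:main}
 \inf_{\rank E\le r}\ \max_k\ \bigl\|(A+E)^{(k)}\bigr\|_2=\max_k\ \sigma_{r+1}\bigl(A^{(k)}\bigr).
\end{equation}
So the number of modifications needed is set by the worst single step, however many steps are bad. A companion formula gives the best achievable smallest singular value of the leading principal submatrices.

Section~\ref{sec:alg} answers the second question for pointwise elimination, up to a polynomial factor in the growth. With high probability, in exact arithmetic or at sufficient precision, the algorithm of Section~\ref{sec:outline} makes no more modifications than are needed to reach a prescribed growth. It also makes no more modifications than any pivoting strategy reaching that growth makes interchanges. Section~\ref{sec:limits} shows that a polynomial loss relative to~\eqref{eq:main} can be forced if the modified matrix must stay well conditioned. It also shows that no rule confined to the diagonal blocks has a guarantee like ours.

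All matrices are real. The matrix $A$ is $n\times n$ and nonsingular, singular values are in decreasing order, and unsubscripted norms are 2-norms.

\subsection{Elimination with inverse modifications}\label{sec:outline}

Algorithm~\ref{alg} is non-pivoted LU with a test before each step. We call $S$ the \emph{active matrix}. If the test passes, the step is an ordinary \emph{elimination}. Otherwise it is a \emph{modification}, which subtracts a random rank-one matrix from $S$, and the test is tried again. The user chooses a tolerance $\Gamma$ and the number $q$ of eliminations between checks of $\|S\|_F$, where $1\le q\le n$. The analysis needs only $\|A\|_F/2\le\mu\le\|A\|_F$, so $\mu$ may be rounded down.

\begin{algorithm}[t]
\caption{Elimination with inverse modifications}\label{alg}
\begin{algorithmic}[1]
\Procedure{Factor}{$A,\Gamma,q$}
 \State $S\gets A$, \ $\mu\gets\|A\|_F$
 \While{$S$ is not empty}
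  \State partition $S=\left[\begin{smallmatrix}p&w^T\\ c&D\end{smallmatrix}\right]$ with $p$ a scalar
  \State $\mathit{ok}\gets(p\ne0$ and $\|c\|\,\|w\|\le\Gamma|p|)$
  \If{$q$ divides the number of eliminations so far, or the last step was a modification}
   \State $\mathit{ok}\gets(\mathit{ok}$ and $\|S\|_F\le\Gamma)$
  \EndIf
  \If{not $\mathit{ok}$}\Comment{This step is a modification}
   \State draw independent standard Gaussian vectors $g,h$ and store them
   \State $c\gets Sg$, \ $w\gets S^Th$, \ $p\gets\mu+h^Tc$, \ $D\gets S$
  \EndIf
  \State $l\gets c/p$, \ $S\gets D-lw^T$, and store $p,l,w$
 \EndWhile
\EndProcedure
\Procedure{Solve}{$b$}
 \For{each step, in order}
  \State elimination: partition $b=\left[\begin{smallmatrix}\beta\\ d\end{smallmatrix}\right]$; \ modification: $\beta\gets h^Tb$, $d\gets b$
  \State $b\gets d-l\beta$, and store $\beta$
 \EndFor
 \State $x\gets$ the empty vector
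 \For{each step, in reverse order}
  \State $\xi\gets(\beta-w^Tx)/p$
  \State elimination: $x\gets\left[\begin{smallmatrix}\xi\\ x\end{smallmatrix}\right]$; \ modification: $x\gets x+g\xi$
 \EndFor
\EndProcedure
\end{algorithmic}
\end{algorithm}

A modification is one step of Gaussian elimination on the bordered matrix
\begin{equation}\label{eq:K}
 K=\begin{bmatrix}\mu+h^TSg&h^TS\\ Sg&S\end{bmatrix},
 \qquad\text{for which}\qquad
 K^{-1}=\begin{bmatrix}0&0\\0&S^{-1}\end{bmatrix}
 +\frac1\mu\begin{bmatrix}1\\-g\end{bmatrix}\begin{bmatrix}1\\-h\end{bmatrix}^T .
\end{equation}
The inverse of a Schur complement is a trailing submatrix of the inverse. Hence, in exact arithmetic,
\begin{equation}\label{eq:actions}
 \begin{aligned}
 &\text{an elimination deletes the first row and column of }S^{-1},\\
 &\text{a modification adds }\mu^{-1}gh^T\text{ to }S^{-1}.
 \end{aligned}
\end{equation}
In both cases, $p\ne0$ exactly when the matrix produced by~\eqref{eq:actions} is nonsingular. These two operations commute, which is the reason for this form of modification.

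With $m$ modifications, \textsc{Factor} takes at most $\frac23(1+1/q)n^3+O((m+1)n^2)$ flops, and \textsc{Solve} takes $O(n(n+m))$.

\subsection{Schur complements and their singular values}

We use the block notation of~\cite{LLD}. A blocking has $n_t$ diagonal blocks, subscripts index blocks, and $n_{1:k}$ is the order of $A_{1:k,1:k}$. The superscript $\langle1\rangle$ marks the pointwise blocking, in which all blocks have size one. A matrix is \emph{block strongly nonsingular} if all of its submatrices $A_{1:k,1:k}$ are nonsingular. The matrix $A^{(k)}$ is the Schur complement of $A_{1:k-1,1:k-1}$ in $A$, with $A^{(1)}=A$.

We measure the growth of a modified matrix against the original one:
\[
 \Rho_\alpha(A;E)=\frac{\max_{1\le k\le n_t}\|(A+E)^{(k)}\|_\alpha}{\|A\|_\alpha},\qquad\alpha\in\{2,F\}.
\]
We set $\Rho_\alpha(A;E)=\infty$ if $A+E$ is not block strongly nonsingular. For $E=0$ this is the block growth factor of~\cite{LLD}. Because $k=1$ is included, small growth also keeps $\|E\|_\alpha$ comparable to $\|A\|_\alpha$ or smaller.

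Some Schur complements of $A$ may not exist, but their singular values still have a natural meaning. Let $B_k=(A^{-1})_{k:n_t,k:n_t}$ have order $N_k$. Then $A^{(k)}$ exists if and only if $B_k$ is nonsingular, and in that case $A^{(k)}=B_k^{-1}$~\cite{Zhang}. In general we define
\[
 \sigma_i(A^{(k)})=1/\sigma_{N_k+1-i}(B_k)\quad(1\le i\le N_k),\qquad
 \sigma_i(A^{(k)})=0\quad(i>N_k),
\]
with $1/0=\infty$. These are continuous functions of $A$ with values in $[0,\infty]$. Let
\[
 \theta_r=\max_k\sigma_{r+1}(A^{(k)}),\qquad
 \varphi_r=\max_k\Bigl(\sum_{i>r}\sigma_i(A^{(k)})^2\Bigr)^{1/2}.
\]

\begin{lemma}\label{lem:basic}
The following hold for every blocking.
\begin{enumerate}
\item If $\rank E\le r$, then $\theta_r\le\Rho_2(A;E)\|A\|_2$ and $\varphi_r\le\Rho_F(A;E)\|A\|_F$.
\item Suppose that, for each $k\ge2$, one of $A_{k:n_t,1:k-1}$ and $A_{1:k-1,k:n_t}$ has rank at most $r$. Then $\theta_r\le\|A\|_2$ and $\varphi_r\le\|A\|_F$. This applies to every $A$ when $r=\lfloor n/2\rfloor$.
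\item If all blocks have size at most $n_b$, then $\varphi^{\langle1\rangle}_{r+n_b-1}\le\varphi_r$.
\end{enumerate}
\end{lemma}

\begin{proof}
In part 1 we may assume that $A+E$ is block strongly nonsingular. Replacing $A$ by $A+\epsilon I$ and letting $\epsilon\to0$, we may also assume that all pointwise Schur complements of $A$ exist. By the Eckart--Young theorem, $\theta_r$ and $\varphi_r$ are then the largest spectral and Frobenius distances from an $A^{(k)}$ to the matrices of rank at most $r$.

For part 1, $(A+E)^{-1}-A^{-1}$ has rank at most $r$. So do its trailing submatrices, and therefore so does $(A+E)^{(k)}-A^{(k)}$. For part 2, $A^{(k)}$ differs from the submatrix $A_{k:n_t,k:n_t}$ by a matrix of rank at most $r$. For part 3, each pointwise Schur complement differs from a submatrix of a block Schur complement by a matrix of rank at most $n_b-1$.
\end{proof}

\section{Optimal additive modifications}\label{sec:opt}

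The closest earlier results that we know are those of Pan and Zhao~\cite[Sec.~8]{PanZhao}, \cite{PanZhao2}. For a well-conditioned matrix, they show that random augmentation or additive preprocessing is likely to make non-pivoted elimination safe, provided its rank is at least the numerical nullity of every leading submatrix. This is a sufficient condition, and its bounds depend on the dimension and the conditioning. The results of this section are equalities, with no such dependence.

In form, \eqref{eq:main} resembles the theorems on simultaneous low-rank approximation of the off-diagonal corners of a matrix~\cite{DewildeVeen,RodmanWoerdeman}. The problem here is different, since Schur complements depend nonlinearly on the matrix and one matrix of rank $r$ must serve all of them. We do borrow a standard technique from Hermitian completion problems~\cite{JohnsonRodman}, which is to extend one step at a time while tracking inertia.

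\subsection{Singular values of modified matrices}

A modification of rank $r$ can lift the $r$ smallest singular values of one matrix, but no more. The next theorem shows that a single modification can do this for all leading principal submatrices, up to the level of the worst one. We use the convention $\sigma_i=\infty$ for $i\le0$.

\begin{theorem}\label{thm:nested}
For every $C\in\R^{n\times n}$, every blocking, and every $r\ge0$,
\[
 \sup_{\rank F\le r}\ \min_k\ \sigma_{\min}\bigl((C+F)_{1:k,1:k}\bigr)
 =\min_k\ \sigma_{n_{1:k}-r}\bigl(C_{1:k,1:k}\bigr).
\]
\end{theorem}

\begin{proof}
Weyl's inequality shows that the left side is at most the right side. For the converse, write $C_k=C_{1:k,1:k}$. Take any $\tau>0$ that is smaller than the right side and is not a singular value of any $C_k$. Let $\nu_k$ be the number of singular values of $C_k$ below $\tau$, so that $\nu_k\le r$, and let $\nu_0=0$.

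We construct $X_k,Y_k\in\R^{n_{1:k}\times r}$, each obtained from its predecessor by appending rows, such that
\begin{equation}\label{eq:goal}
 \text{all singular values of }C_k+X_kY_k^T\text{ exceed }\tau.
\end{equation}
The theorem then follows by taking $F=X_{n_t}Y_{n_t}^T$ and letting $\tau$ tend to the right side.

Let $\ngt$ count the negative eigenvalues of a symmetric matrix. We use two standard facts~\cite{Zhang}. First, $\ngt(T^T\mathcal MT)\le\ngt(\mathcal M)$ for any $T$. Second, Haynsworth's formula states that $\ngt(\mathcal M)=\ngt(\mathcal N)+\ngt(\mathcal M/\mathcal N)$ for a nonsingular principal submatrix $\mathcal N$, where $\mathcal M/\mathcal N$ is the Schur complement. Define
\[
 \mathcal H(V)=\begin{bmatrix}\tau I&V\\V^T&\tau I\end{bmatrix},\qquad
 \mathcal M_k=\begin{bmatrix}
 \tau I&C_k&X_k&0\\ C_k^T&\tau I&0&Y_k\\ X_k^T&0&0&-I_r\\ 0&Y_k^T&-I_r&0
 \end{bmatrix}.
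\]
For square $V$, the eigenvalues of $\mathcal H(V)$ are $\tau\pm\sigma_i(V)$. So $\mathcal H(C_k)$ is nonsingular and has $n_{1:k}-\nu_k$ negative eigenvalues. The trailing $2r\times2r$ block of $\mathcal M_k$ has $r$ negative eigenvalues, and its Schur complement is $\mathcal H(C_k+X_kY_k^T)$. Hence $\ngt(\mathcal M_k)\le r+n_{1:k}$, with equality if and only if~\eqref{eq:goal} holds. Equality holds for $k=0$.

Assume equality for $k$. Let $b$ be the size of block $k+1$, and append unknown rows $x,y\in\R^{b\times r}$ to $X_k,Y_k$. After a symmetric permutation,
\[
 \mathcal M_{k+1}/\mathcal H(C_k)=\begin{bmatrix}N&Z^T\\Z&W\end{bmatrix},
 \qquad Z=\begin{bmatrix}x&0\\0&y\end{bmatrix}-Z_0 .
\]
Here $N=\mathcal M_k/\mathcal H(C_k)$ has order $2r$, and $W=\mathcal H(C_{k+1})/\mathcal H(C_k)$ has order $2b$. None of $N$, $W$, and $Z_0$ depends on $x$ or $y$. Haynsworth's formula gives
\[
 \ngt(N)=r+\nu_k,\qquad \ngt(W)=b-(\nu_{k+1}-\nu_k).
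\]
It also shows that the induction is complete once we choose $x,y$ with
\begin{equation}\label{eq:need}
 \ngt\begin{bmatrix}N&Z^T\\Z&W\end{bmatrix}\ge r+\nu_k+b .
\end{equation}

Let $d=\max(0,\nu_{k+1}-\nu_k)$. Then $d\le b$ and $\ngt(W)\ge b-d$. So there is a $P\in\R^{2b\times b}$ with $\ngt(P^TWP)\ge b-d$. This condition is open, so we may assume that the upper and lower $b\times b$ halves $P_1,P_2$ of $P$ are nonsingular. Multiplying $P$ on the right by an orthogonal matrix, we may further assume that $P^TWP$ is diagonal and that its last $b-d$ diagonal entries are negative.

The matrix $N$ has $r-\nu_k$ nonnegative eigenvalues. This number is at least $d$, because $\nu_{k+1}\le r$. Let $v_1,\dots,v_d$ be orthonormal eigenvectors for $d$ of them. Since $P_1$ and $P_2$ are nonsingular, the matrix
\[
 P^TZ=\begin{bmatrix}P_1^Tx&P_2^Ty\end{bmatrix}-P^TZ_0
\]
can be given any value by the choice of $x$ and $y$. We give it the value $t\sum_{i\le d}e_iv_i^T$, where $e_i\in\R^b$ are coordinate vectors and $t>0$.

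Apply the congruence by $\diag(I,P)$ to the matrix in~\eqref{eq:need}, and express $N$ in an orthonormal eigenbasis containing the $v_i$. The result is the direct sum of a diagonal matrix with $(r+\nu_k)+(b-d)$ negative entries and $d$ blocks of order two. Each of these blocks has off-diagonal entry $t$ and a diagonal independent of $t$. For large $t$, each has a negative determinant and hence a negative eigenvalue. This proves~\eqref{eq:need}.
\end{proof}

\subsection{Growth factors}

Growth is usually bounded through the inverses of the leading submatrices of $A$, but that bound can be very loose. The trailing submatrices of $A^{-1}$ determine the growth exactly, so we apply Theorem~\ref{thm:nested} to them.

\begin{theorem}\label{thm:main}
For every nonsingular $A$, every blocking, and every $r\ge0$,
\[
 \inf_{\rank E\le r}\Rho_2(A;E)=\frac{\max_k\sigma_{r+1}(A^{(k)})}{\|A\|_2}.
\]
Consequently, for $\rho>0$, the least rank of a matrix $E$ with $\Rho_2(A;E)<\rho$ is
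\[
 \max_k\ \#\bigl\{i:\ \sigma_i(A^{(k)})\ge\rho\|A\|_2\bigr\}.
\]
\end{theorem}

\begin{proof}
The lower bound is part 1 of Lemma~\ref{lem:basic}. For the upper bound, let $\gamma>\theta_r$ be finite. Then $\sigma_{N_k-r}(B_k)>1/\gamma$ for every $k$. Apply Theorem~\ref{thm:nested} to $A^{-1}$ with its rows, columns, and blocks in reverse order. This gives an $F$ of rank at most $r$ with
\[
 \sigma_{\min}\bigl((A^{-1}+F)_{k:n_t,k:n_t}\bigr)>1/\gamma\qquad(1\le k\le n_t).
\]
In particular, $A^{-1}+F$ is nonsingular. The matrix
\[
 E=(A^{-1}+F)^{-1}-A=-(A^{-1}+F)^{-1}FA
\]
has rank at most $r$. Each $(A+E)^{(k)}$ is the inverse of one of the trailing submatrices above, so it exists and has norm less than $\gamma$.

For the last claim, a suitable $E$ of rank at most $r$ exists exactly when $\theta_r<\rho\|A\|_2$.
\end{proof}

Part 2 of Lemma~\ref{lem:basic} now shows that growth can often be removed altogether by very few modifications.

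\begin{corollary}\label{cor:classes}
Let $A$ be nonsingular and $\epsilon>0$. For any blocking, there is an $E$ of rank at most $\lfloor n/2\rfloor$ with $\Rho_2(A;E)<1+\epsilon$. Rank $r$ suffices if $A$ satisfies the assumption in part 2 of Lemma~\ref{lem:basic}, for example if its lower or upper bandwidth is $r$.
\end{corollary}

Thus rank one suffices for every nonsingular Hessenberg matrix. It suffices for Wilkinson's example of exponential growth under partial pivoting~\cite{Higham}, whose nonzeros above the diagonal lie in one column. It also suffices for the Zielke matrix, on which BEAM has exponential growth~\cite{LLD}, because that matrix has only one nonzero below the diagonal.

\section{Finding modifications during elimination}\label{sec:alg}

The construction above uses $A^{-1}$, so it is not a method for solving linear systems. It does suggest placing the low-rank term in the inverse, and~\eqref{eq:actions} shows that a random term can be placed there without knowing the inverse.

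The ingredients have precedents. With $\mu=0$, a modification is Wedderburn's rank-reduction step~\cite{CFG}, and several of them give the residual of a generalized Nystr\"om approximation~\cite{Nakatsukasa}. Taking $\mu>0$ keeps the active matrix nonsingular. Gaussian low-rank terms added to $A$ itself are the subject of~\cite{PanZhao,PanZhao2}. Dense random orthogonal multipliers are known to give polynomial growth~\cite{DGR}, but they transform the whole matrix whether or not it needs it.

\subsection{Random modifications of the inverse}

We use two facts about standard Gaussian matrices. If $G$ is $r\times r$ and $V$ is fixed, then~\cite[Thm.~3.3]{SST}
\begin{equation}\label{eq:sst}
 \Pr\bigl\{\|(V+G)^{-1}\|\ge x\bigr\}\le2.35\sqrt r/x .
\end{equation}
If $G$ has $r$ columns and $V$ is fixed, then Gaussian concentration~\cite[Sec.~10]{HMT} gives
\begin{equation}\label{eq:conc}
 \Pr\bigl\{\|VG\|_F>(\sqrt r+t)\|V\|_F\bigr\}\le e^{-t^2/2}.
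\end{equation}
For $0<\eta<1$, let
\[
 \Lambda(r,\eta)=250\,(r+1)^2\,\eta^{-1}\log^2(4/\eta).
\]
The proof of the next lemma starts from the splitting used for randomized low-rank approximation in~\cite{HMT}.

\begin{lemma}\label{lem:random}
Let $C\in\R^{N\times N}$, and let $s_1\ge\dots\ge s_N$ be the reciprocals of its singular values, with $1/0=\infty$. Assume that $\varphi=(\sum_{i>r}s_i^2)^{1/2}$ is finite. Let $\mu>0$, and let $G,H\in\R^{N\times r}$ be independent standard Gaussian matrices. With probability at least $1-\eta$, the matrix $C+\mu^{-1}GH^T$ is nonsingular and
\[
 \|(C+\mu^{-1}GH^T)^{-1}\|_F\le\Lambda(r,\eta)\,(\varphi+\mu).
\]
\end{lemma}

\begin{proof}
The case $r=0$ is trivial. If $r>N$, condition on the last $r-N$ columns of $G$ and $H$, absorb their contribution into $C$, and use the case $r=N$, where $\varphi=0$. If $C$ is singular, take nonsingular $C_j\to C$. A pair $(G,H)$ that violates the conclusion for $C$ violates it for $C_j$ once $j$ is large, so Fatou's lemma applies. Hence we may assume that $1\le r\le N$ and that $S=C^{-1}$ exists.

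Split the SVD as $S=U_1\Sigma_1V_1^T+U_2\Sigma_2V_2^T$, where $\Sigma_1$ holds the $r$ largest singular values. Then $\|\Sigma_2\|_F=\varphi$, and $G_i=V_i^TG$ are standard Gaussian. Almost surely we may define $Z=G_1^{-1}V_1^T$ and a thin QR factorization $SG=QR$ with $R$ nonsingular. Let
\[
 T=S-SGZ=U_2\Sigma_2V_2^T-U_2\Sigma_2G_2G_1^{-1}V_1^T .
\]
Substituting $S=SGZ+T$ into the Woodbury identity gives
\begin{align*}
 (C+\mu^{-1}GH^T)^{-1}&=S-SG(\mu I+H^TSG)^{-1}H^TS\\
 &=T+Q(\mu R^{-1}+H^TQ)^{-1}(\mu Z-H^TT).
\end{align*}
Given $G$, the matrix $H^TQ$ is standard Gaussian, so these inverses exist almost surely.

Put $\alpha_1=\|G_1^{-1}\|$, $\alpha_2=\|(\mu R^{-1}+H^TQ)^{-1}\|$, $\ell=\log(4/\eta)$, and $s=\sqrt r+\sqrt{2\ell}$. By~\eqref{eq:conc}, with probability at least $1-\eta/2$ we have both $\|\Sigma_2G_2\|_F\le s\varphi$ and $\|H^TT\|_F\le s\|T\|_F$. In that case $\|T\|_F\le(1+s\alpha_1)\varphi$. Since $\|Z\|_F\le\sqrt r\,\alpha_1$, it follows that
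\begin{equation}\label{eq:twofactors}
 \|(C+\mu^{-1}GH^T)^{-1}\|_F\le(1+s\alpha_1)(1+s\alpha_2)(\varphi+\mu).
\end{equation}

Let $a_i=\max\{1,\alpha_i/(2.35\sqrt r)\}$. By~\eqref{eq:sst}, $\Pr\{a_1>x\}\le1/x$ and $\Pr\{a_2>x\mid G\}\le1/x$. Thus, for $x\ge1$,
\[
 \Pr\{a_1a_2>x\}\le\mathbb E\min(1,a_1/x)\le(1+\log x)/x .
\]
For $x=5\ell/\eta$ we have $1+\log x\le2\ell+\log(5/4)\le2.5\ell$, so this probability is at most $\eta/2$. Finally, $1+s\alpha_i\le3s\sqrt r\,a_i$ and $s^2\le5.2\,r\ell$. So with probability at least $1-\eta$, \eqref{eq:twofactors} holds and its first two factors have product at most $9s^2r\cdot5\ell/\eta\le\Lambda(r,\eta)$.
\end{proof}

If $r$ is chosen in advance, the lemma controls the growth and the smallest singular value together.

\begin{corollary}\label{cor:oblivious}
Fix a blocking with $\varphi_r<\infty$, and let $0<\delta<1$. Let $G,H\in\R^{n\times r}$ be independent standard Gaussian matrices, let $\mu=\|A\|_F$, and let $E=-AG(\mu I+H^TAG)^{-1}H^TA$. With probability at least $1-\delta$,
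\[
 \Rho_F(A;E)\le\Lambda\Bigl(r,\frac{\delta}{n_t}\Bigr)\Bigl(1+\frac{\varphi_r}{\|A\|_F}\Bigr)
 \quad\text{and}\quad
 \|(A+E)^{-1}\|\le\|A^{-1}\|+\frac{\|G\|\,\|H\|}{\|A\|_F}.
\]
\end{corollary}

\begin{proof}
We have $(A+E)^{-1}=A^{-1}+\mu^{-1}GH^T$. Apply Lemma~\ref{lem:random} to each $B_k$.
\end{proof}

\subsection{The number of modifications}

Algorithm~\ref{alg} does not know $r$, and it decides when to modify by looking at matrices that depend on its earlier random choices. Analyzing one modification at a time would lose a polynomial factor for each of them. We avoid this by using~\eqref{eq:actions}: the active matrix depends on how many modifications have been made, but not on when they were made.

\begin{theorem}\label{thm:count}
Let $0\le r\le n$ and $0<\delta<1$, and assume that
\[
 \Gamma\ge8\,\Lambda\Bigl(r,\frac\delta{3n}\Bigr)\bigl(\varphi_r^{\langle1\rangle}+\|A\|_F\bigr).
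\]
In exact arithmetic, with probability at least $1-\delta$, \textsc{Factor} completes with at most $r$ modifications and every active matrix satisfies
\[
 \|S\|_F\le M:=12\,q\,\Lambda'\,\Gamma,\qquad\text{where}\quad
 \Lambda'=\Lambda\Bigl(r,\frac\delta{3(r+1)^2}\Bigr).
\]
\end{theorem}

\begin{proof}
Draw independent standard Gaussian vectors $g_j,h_j\in\R^n$ in advance. Let the $j$th modification use as many of their trailing entries as it needs. This gives the correct distribution, since the run up to the $j$th modification depends only on the earlier vectors. Let $C_{k,m}$ be the submatrix of
\[
 A^{-1}+\mu^{-1}\sum_{j\le m}g_jh_j^T
\]
in rows and columns $k,\dots,n$. By~\eqref{eq:actions}, after $k-1$ eliminations and $m$ modifications in any order, the active matrix is $C_{k,m}^{-1}$.

Let $\mathcal E_1$ be the event that, for every $k$, $C_{k,r}$ is nonsingular and $\|C_{k,r}^{-1}\|_F\le\Gamma/8$. By Lemma~\ref{lem:random} and a union bound, it fails with probability at most $\delta/3$.

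Next let $1\le j\le i\le r$. If a $j$th modification is begun from a nonsingular active matrix $S_j$, define
\[
 W_{j,i}=\Bigl(S_j^{-1}+\mu^{-1}\sum_{t=j}^{i}g_th_t^T\Bigr)^{-1},
\]
where the vectors are truncated to the order of $S_j$. Let $\mathcal E_2$ be the event that all these matrices exist and satisfy $\|W_{j,i}\|_F\le\Lambda'(\|S_j\|_F+\mu)$. For each pair $(j,i)$, condition on the vectors with index below $j$ and apply Lemma~\ref{lem:random}, with $\varphi\le\|S_j\|_F$. There are fewer than $(r+1)^2$ pairs, so $\mathcal E_2$ fails with probability at most $\delta/3$.

Assume both events. By $\mathcal E_2$, none of the first $r$ modifications has a zero pivot. Suppose that $r$ modifications have been made. By $\mathcal E_1$, the active matrix and its next Schur complement $S_+$ both exist and have Frobenius norm at most $\Gamma/8$. Thus $p\ne0$ and
\[
 \|c\|\,\|w\|/|p|=\|D-S_+\|_F\le\Gamma/4 .
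\]
Both tests pass, now and at every later step. Hence there are at most $r$ modifications.

It remains to bound the norms. The result of any elimination comes from a matrix that passed the test $\|S\|_F\le\Gamma$ through at most $q$ consecutive eliminations. Each of these adds at most $\Gamma$ to the norm, so the result has norm at most $(q+1)\Gamma$. The initial matrix satisfies this bound too. The result of any modification is a matrix $W_{j,i}$, where $j$ is the first modification in an unbroken run of modifications. Its norm is therefore at most $\Lambda'((q+1)\Gamma+\mu)\le M$.
\end{proof}

For fixed $r$, $q$, and $\delta$, and the smallest admissible $\Gamma$, the growth $M/\|A\|_F$ is $O(n\log^2n)$ times $1+\varphi^{\langle1\rangle}_r/\|A\|_F$. No modification of rank $r$ has growth below $\varphi^{\langle1\rangle}_r/\|A\|_F$. With a larger polynomial, the tolerance can be set from a target growth alone.

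\begin{corollary}\label{cor:optimal}
Let $\rho\ge1$, $0<\delta<1$, and $\Gamma=16\,\Lambda(n,\delta/(3n))\,\rho\,\|A\|_F$. In exact arithmetic, with probability at least $1-\delta$, the Frobenius-norm growth of \textsc{Factor} is at most $\rho$ times a fixed polynomial in $n$ and $1/\delta$, and its number of modifications is at most each of the following:
\begin{enumerate}
\item the rank of any $E$ with $\Rho_F^{\langle1\rangle}(A;E)\le\rho$;
\item the number of row and column interchanges in any pivoted pointwise LU factorization of $A$ with Frobenius-norm growth at most $\rho$;
\item $\rank E+n_b-1$, for any $E$ and any blocking with blocks of size at most $n_b$ such that $\Rho_F(A;E)\le\rho$;
\item $\lfloor n/2\rfloor$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:count} with the least $r$ for which $\varphi_r^{\langle1\rangle}\le\rho\|A\|_F$. By Lemma~\ref{lem:basic}, this $r$ is at most the quantities in items 1, 3, and 4. Item 2 follows from item 1, because an interchange changes a matrix by rank one.
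\end{proof}

Item 3 covers every run of BEAM that achieves growth at most $\rho$, whatever its tolerance.

\subsection{Backward error bounds}

We use the standard model of floating-point arithmetic with unit roundoff $u$ and no overflow or underflow~\cite{Higham}. In this subsection $O(\cdot)$ hides only absolute constants, and for a vector or matrix it bounds the 2-norm.

In exact arithmetic, the scalar $\xi$ is zero at each modification. \textsc{Solve} nevertheless computes it and adds $g\xi$ to the solution. This passes the residual through the modification without amplifying it. Related self-correcting steps appear in Govaerts's method for bordered systems~\cite{Govaerts} and in the modified Sherman--Morrison formula of Hashemi and Nakatsukasa~\cite{HN}.

\begin{theorem}\label{thm:backward}
There are absolute constants $c_0,c_1>0$ with the following property. Suppose that \textsc{Factor} completes in floating-point arithmetic with $m$ modifications. Let $M$ bound the Frobenius norms of the computed active matrices, including $A$. Let $\omega\ge1$ bound the norms of the vectors $g$ and $h$. If
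\[
 (m+1)\,n\,(n+m)\,\omega^2\,\frac{M}{\|A\|_F}\,u\le c_0,
\]
then the vector $\widehat x$ computed by \textsc{Solve} satisfies
\[
 (A+\Delta A)\widehat x=b,\qquad\|\Delta A\|_2\le c_1\,n(n+m)\,u\,M .
\]
\end{theorem}

\begin{proof}
All symbols denote computed quantities. Let $T=n+m$. For one step, let $S,b$ be its input and $S',b'$ its output. Let $x,x'$ be the corresponding vectors in the backward sweep, and define the residuals $y=b-Sx$ and $y'=b'-S'x'$. Let $X$ and $Y$ be the largest values of $\|x\|$ and $\|y\|$ over all steps. Every right-hand side then has norm at most $MX+Y$.

\emph{The residuals.} For either kind of step, $\|D\|_F,\|S'\|_F\le M$ implies $\|l\|\,\|w\|=O(M)$. The standard model gives
\[
 S'=D-lw^T+O(uM),\qquad lp=c+O(u\|c\|),\qquad b'=d-l\beta+O(uMX+uY),
\]
and
\[
 f:=p\xi-\beta+w^Tx'=O\bigl(nu(\|w\|X+|p\xi|)\bigr).
\]
We also have $\|c\|\,|\xi|=O(MX)$. This is immediate for an elimination. For a modification, the update of $x$ gives $\|g\|\,|\xi|=O(X)$ and $x=x'+g\xi+O(uX)$, while $c=Sg+O(nuM\|g\|)$.

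Hence $lf=O(nuMX)$, and substituting the relations above gives
\[
 z:=d-c\xi-Dx'=y'-lf+O(uMX+uY)=y'+O(nuMX+uY).
\]
For an elimination, $y=\left[\begin{smallmatrix}-f\\ z\end{smallmatrix}\right]$ and $f=O(nuMX)$. For a modification, $y=z+O(nuMX)$. In both cases, $\|y\|\le\|y'\|+O(nuMX+uY)$. The last residual is empty and $Tu\le c_0$, so summing over the steps gives
\begin{equation}\label{eq:res}
 Y=O(TnuMX).
\end{equation}
Each $z$ satisfies the same bound, and every right-hand side is $O(MX)$.

\emph{The intermediate solutions.} For an elimination, $\|x'\|\le\|x\|$. For a modification,
\begin{gather*}
 p\xi=\mu\xi+h^Tc\,\xi+O\bigl(nu(\mu|\xi|+\omega MX)\bigr),\qquad
 f=O\bigl(nu(\mu|\xi|+\omega MX)\bigr),\\
 \beta=h^Tb+O(nu\omega MX),\qquad w^Tx'=h^TSx'+O(nu\omega MX).
\end{gather*}
Inserting these in the definition of $f$ gives
\[
 \mu\xi=h^Tz+O\bigl(nu(\mu|\xi|+\omega MX)\bigr).
\]
Thus $\mu|\xi|=O(Tnu\omega MX)$ and $\|x-x'\|=O(Tnu\omega^2MX/\mu)$. Summing over the modifications,
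\[
 X\le\|\widehat x\|+O(mTnu\omega^2M/\mu)\,X .
\]
For small enough $c_0$ this gives $X\le2\|\widehat x\|$. By~\eqref{eq:res}, $\|b-A\widehat x\|=O(TnuM\|\widehat x\|)$. Take $\Delta A=(b-A\widehat x)\widehat x^T/\|\widehat x\|^2$, or $\Delta A=0$ if $\widehat x=0$.
\end{proof}

Theorem~\ref{thm:backward} does not involve the condition number, but it uses the computed growth. We now show that the bounds of Theorem~\ref{thm:count} survive rounding. Here the condition number enters, because we must track the inverses of the active matrices.

\begin{theorem}\label{thm:finite}
Under the assumptions of Theorem~\ref{thm:count}, with $M$ as defined there, let
\[
 \omega=\sqrt n+\sqrt{2\log(6n/\delta)},\qquad\chi=\|A^{-1}\|+(r+1)\omega^2/\mu .
\]
There is an absolute constant $c_2>0$ such that, if $u\le c_2(n\omega M\chi)^{-2}$, the following hold in floating-point arithmetic with probability at least $1-\delta$. \textsc{Factor} completes with at most $r$ modifications, every computed active matrix has Frobenius norm at most $M$, and every solve has backward error $\|\Delta A\|_2\le2c_1n^2uM$.
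\end{theorem}

\begin{proof}
Define $\mathcal E_1$ and $\mathcal E_2$ as before, using the computed matrices $S_j$ in $\mathcal E_2$. Each $S_j$ still depends only on the earlier vectors, so the probability bounds are unchanged. By Gaussian concentration, $\|g_j\|,\|h_j\|\le\omega$ for all $j\le r$ except with probability $\delta/3$. Assume all three events, and note that $M\chi\ge1$. We use the elementary implication
\begin{equation}\label{eq:neumann}
 \|V\|_F\le M\ \text{ and }\ \|C-V^{-1}\|\le\frac1{2M}
 \quad\Longrightarrow\quad C^{-1}\text{ exists and }\|C^{-1}\|_F\le2\|V\|_F .
\end{equation}

\emph{One step.} Let $S$ be a computed active matrix, $S_+$ the exact result of the next step, and $S'$ the computed result. We claim that if $S_+$ exists, $\|S\|_F,\|S_+\|_F\le M$, and $\|S^{-1}\|\le\chi$, then $S'$ exists and
\begin{equation}\label{eq:onestep}
 \|(S')^{-1}-S_+^{-1}\|=O(nu\omega^2M\chi^2)\le\frac1{4nM}.
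\end{equation}
Let $K=S$ for an elimination, and let $K$ be as in~\eqref{eq:K} for a modification. Then $\|K^{-1}\|\le3\chi$. The computed $p,w,c,D$ are the blocks of a matrix $K+O(nu\omega^2M)$, whose inverse is $K^{-1}+O(nu\omega^2M\chi^2)$. Apply~\eqref{eq:neumann} to the trailing block of that inverse, with $V=S_+$. It shows that $p\ne0$ and that $D-cw^T/p$ has Frobenius norm at most $2M$. Rounding the update changes this matrix by $O(uM)$, and so changes its inverse by $O(uM\chi^2)$. This proves the claim.

\emph{Induction.} Suppose that all steps so far satisfy~\eqref{eq:onestep}, that at most $r$ of them were modifications, and that all active matrices so far have Frobenius norm at most $M$. Neither operation in~\eqref{eq:actions} increases the distance between two matrices. So errors in the inverse add, and over at most $2n$ steps they total at most $1/(2M)$. In particular, $S^{-1}$ is within $1/(2M)$ of the corresponding $C_{k,m}$, and $\|S^{-1}\|\le\chi$.

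The tests are evaluated with relative error $O(n^2u)$. A test that holds with $\Gamma/2$ in place of $\Gamma$ is therefore passed, and a passed test holds with $2\Gamma$. If $m=r$, then $\mathcal E_1$ and~\eqref{eq:neumann} show that $S$ and its exact Schur complement exist and have Frobenius norm at most $\Gamma/4$. Both tests pass, so there is no further modification.

If the next step is an elimination, the passed tests bound $\|S_+\|_F$ and $\|S'\|_F$ by
\[
 2(q+1)\Gamma(1+O(nu))\le5q\Gamma\le M,
\]
and the claim gives~\eqref{eq:onestep}. Otherwise, it is the $i$th modification, in a run that began with the $j$th. Then $\|S_j\|_F\le5q\Gamma$, so $\mathcal E_2$ gives $\|W_{j,i}\|_F\le M/2$. The matrix $S^{-1}+\mu^{-1}g_ih_i^T$ is within $1/(2M)$ of $W_{j,i}^{-1}$. By~\eqref{eq:neumann}, $S_+$ exists and $\|S_+\|_F\le M$. The claim gives~\eqref{eq:onestep}, so $(S')^{-1}$ is also within $1/(2M)$ of $W_{j,i}^{-1}$, and $\|S'\|_F\le M$. This completes the induction.

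Finally, the left side of the hypothesis of Theorem~\ref{thm:backward} is at most $2n^2M\chi u\le2c_2$, so that theorem applies.
\end{proof}

For the tolerance in Corollary~\ref{cor:optimal}, $M\chi$ is at most $\rho\,\kappa_2(A)$ times a polynomial in $n$ and $1/\delta$. That corollary therefore remains true with $2\log_2(\rho\kappa_2(A))+O(\log(n/\delta))$ bits of precision.

\subsection{Discussion}

Table~\ref{tab} compares the guarantees. The rank that we need is controlled by the numerical nullity used in~\cite{PanZhao}. Indeed, if each leading submatrix has at most $r$ singular values below $\tau$, then splitting their inverses by the SVD gives $\theta_r\le\|A\|+\|A\|^2/\tau$. For well-conditioned matrices, the existence of a modification of rank $r$ with polynomial growth is thus essentially due to Pan and Zhao. In general the two ranks can be far apart. A positive definite matrix can have numerical nullity $n-1$, while $\theta_0=\|A\|$.

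\begin{table}[t]
\centering\small
\caption{Guarantees for elimination with additive modifications, in exact arithmetic. The second and fourth rows hold with high probability.}\label{tab}
\begin{tabular}{lll}
\toprule
Method&Number of modifications&Growth\\
\midrule
BEAM \cite{BEAM,LLD}&can be $n_t-1$ when one suffices&can be exponential in $n_t$\\
Pan and Zhao \cite{PanZhao,PanZhao2}&a bound on the numerical nullities&moderate if $A$ is well conditioned\\
Theorem~\ref{thm:main} (uses $A^{-1}$)&any $r$&arbitrarily close to optimal\\
Algorithm~\ref{alg}&at most the minimum for growth $\rho$&$\rho\cdot\mathrm{poly}(n,1/\delta)$\\
\bottomrule
\end{tabular}
\end{table}

Lindquist, Luszczek, and Dongarra also want no modifications to be made when the unmodified factorization is stable, and they prove this for BEAM on certain classes of matrices~\cite[Sec.~4]{LLD}. For pointwise elimination, the case $r=0$ of Theorem~\ref{thm:count} gives this property for every matrix whose growth is small relative to the tolerance.

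Between modifications, Algorithm~\ref{alg} is ordinary non-pivoted LU and can be organized in panels. The pivot tests need only the norms of the vectors $l$ and $w$. They can be made together once a panel is finished, before the trailing update. However, our polynomial factors are large, and we have not studied practical tolerances or performance. The modifications are also dense, so the results do not address fill in sparse solvers.

\section{Limits on additive modifications}\label{sec:limits}

Corollary~\ref{cor:oblivious} keeps the inverse of the modified matrix under control but loses a polynomial factor in the growth. Theorem~\ref{thm:main} loses nothing but does not control the inverse. The next theorem shows that this tradeoff is real. Its matrix is tridiagonal, so one modification can bring its growth arbitrarily close to one.

\begin{theorem}\label{thm:tradeoff}
Let $A$ be the direct sum of $n/2$ copies of $\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$, and let $1\le r<n$. If $\rank E\le r$ and $\Rho_2^{\langle1\rangle}(A;E)\le\rho$, then
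\[
 1+\|(A+E)^{-1}-A^{-1}\|^2\ge\Bigl(1+\frac1{2\rho^2}\Bigr)^{n/(2r)}.
\]
In particular, $\kappa_2(A+E)\le n^{O(1)}$ forces $\rho=\Omega\bigl(\sqrt{n/(r\log n)}\bigr)$.
\end{theorem}

\begin{proof}
Reverse the rows and columns of $(A+E)^{-1}$. Reversal leaves $A^{-1}=A$ unchanged, so the result can be written as $C=A+XY^T$. Here $X,Y\in\R^{n\times r}$, $Y^TY=I$, and $\|X\|=\|(A+E)^{-1}-A^{-1}\|$. Every leading principal submatrix of $C$ has smallest singular value at least $1/\rho$.

Let $X_k$ consist of the first $k$ rows of $X$. For even $k$ with $0\le k<n$, let $x^T$ be row $k+1$ of $X$. The leading submatrix of $A$ of order $k+1$ is $\diag(Q,0)$ with $Q$ orthogonal. Multiply the corresponding submatrix of $C$ on the left by $[-a^T,\,1]$, for any $a\in\R^k$. This gives
\[
 \rho^{-2}\le\bigl(\|a\|+\|x-X_k^Ta\|\bigr)^2\le2\bigl(\|a\|^2+\|x-X_k^Ta\|^2\bigr).
\]
Minimizing over $a$ gives $x^T(I+X_k^TX_k)^{-1}x\ge1/(2\rho^2)$. Hence appending row $k+1$ multiplies $\det(I+X_k^TX_k)$ by at least $1+1/(2\rho^2)$. The other rows do not decrease this determinant. Therefore
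\[
 (1+\|X\|^2)^r\ge\det(I+X^TX)\ge\bigl(1+1/(2\rho^2)\bigr)^{n/2}.
\]
Finally, $r<n$ implies $\|A+E\|\ge1$. So $\rho\ge1$ and $\kappa_2(A+E)\ge\|(A+E)^{-1}\|$, and the last claim follows by taking logarithms.
\end{proof}

Algorithm~\ref{alg} modifies the whole active matrix, whereas BEAM and static pivoting modify only the diagonal blocks. Exponential growth was proved in~\cite{LLD} for the particular modifications that BEAM chooses on the Zielke matrix. A similar mechanism defeats every choice of small block-diagonal modifications on the cyclic shift.

\begin{theorem}\label{thm:local}
Let $A$ have ones on its superdiagonal and in position $(n,1)$, and zeros elsewhere. Take any blocking with $n_t\ge3$. If $E$ is block diagonal and $A+E$ is block strongly nonsingular, then $\rank E\ge n_t-1$. If also $\|E\|\le\tau\le1$, then $\Rho_2(A;E)\ge\tau^{2-n_t}$.
\end{theorem}

\begin{proof}
The diagonal blocks of $A+E$ are $J_k+E_k$, where $J_k$ is a nilpotent Jordan block. The submatrix $(A+E)_{1:n_t-1,1:n_t-1}$ is block upper triangular. So for $k<n_t$, the block $J_k+E_k$ is nonsingular and $E_k\ne0$. This proves the rank bound.

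For $k<n_t$, let $e$ be the last coordinate vector and $x=(J_k+E_k)^{-1}e$. The vector $J_kx$ is orthogonal to $e$, and $\|J_kx\|^2=\|x\|^2-x_1^2$. Thus
\[
 \tau^2\|x\|^2\ge\|E_kx\|^2=\|e-J_kx\|^2=1+\|x\|^2-x_1^2 .
\]
It follows that $x_1^2\ge1+(1-\tau^2)x_1^2$, so $|x_1|\ge1/\tau$.

For $k\le n_t-2$, eliminating block $k$ changes only the lower left corner entry of the remaining matrix. The new corner entry is $-x_1$ times the previous one. The first corner entry is one, so $(A+E)^{(n_t-1)}$ has an entry of magnitude at least $\tau^{2-n_t}$.
\end{proof}

Pointwise pivoting needs $n-1$ interchanges on this matrix, because the identity is the only strongly nonsingular permutation matrix. In contrast, $\varphi_1^{\langle1\rangle}\le\|A\|_F$. Theorem~\ref{thm:count} therefore shows that, with a polynomial tolerance and with high probability, Algorithm~\ref{alg} factors it with one modification and polynomial growth.

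\section{Conclusions}

The best spectral-norm growth available from $r$ additive modifications is given exactly by the $(r+1)$st singular values of the Schur complements. For pointwise elimination, the minimum number of modifications can be matched in one pass, with high probability and at sufficient precision, if a polynomial factor in the growth is accepted. The resulting solve has a backward error bound linear in that growth. The exponential growth found for BEAM comes from confining small modifications to the diagonal blocks, and additive modification in general does not suffer from it.

Two questions remain open. For fixed $r$, we do not know whether the loss of order $\sqrt{n/\log n}$ in Theorem~\ref{thm:tradeoff} is the worst that preserving the conditioning can force. We also do not know whether a deterministic algorithm can match Corollary~\ref{cor:optimal} at the same cost.

\end{document}
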